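# Downward sets and their separation from balls of an arbitrary norm on $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max-norm, best approximations to a point $x$ by a closed downward set $A\subseteq\mathbb R^n$ are characterized by the existence of one additive min-type function separating $A$ from a ball. We extend this theorem of Martínez-Legaz, Rubinov and Singer to every norm on $\mathbb R^n$, $n\ge2$, by admitting several functions and radii $R<r=\operatorname{dist}(x,A)$, and we count the functions required. For every norm and every non-empty closed downward set, their least number, multiplied by $(r-R)^{n-1}$, tends as $R\uparrow r$ to the covering density of a simplex times an explicit measure of the set of best approximations. Under smoothness and positivity assumptions at the nearest points, we find an asymptotic equivalent even when this measure vanishes. For the $\ell_p$-norm, $1\le p<\infty$, and $R=\tau r$, the worst-case number is $(1-\tau^p)^{1-n}$ up to factors polylogarithmic in this quantity, uniformly in $n$, $p$ and $\tau$. The worst-case numbers also determine the best constants in a linear regularity inequality.

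**Key words:** Best approximation; Covering density; Downward set; Linear regularity; Min-type function

## 1. Introduction

A condition for a global minimum is useful only if the certificate it asks for is of manageable size. In convex best approximation, one linear function suffices, whatever the norm. When convexity is replaced by monotonicity, min-type functions take over the role of linear ones, and the size of the certificate turns out to depend on the norm. This dependence is the subject of the present paper.

Let $I=\{1,\dots,n\}$, $n\ge2$, and order $\mathbb R^I$ coordinatewise. A set $A\subseteq\mathbb R^I$ is *downward* if $A-\mathbb R^I_+\subseteq A$. The *additive min-type functions* are the functions $\varphi(\cdot,l)$, where
$$\varphi(y,l)=\min_{i\in I}(y_i+l_i)\qquad(y,l\in\mathbb R^I).$$
Given a norm, we write $B(x,R)$ for a closed ball, $d_A(x)$ for the distance from $x$ to $A$, and $P_A(x)$ for the set of nearest points.

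Martínez-Legaz, Rubinov and Singer [8, Theorem 9] proved the following *for the max-norm*. If $A$ is closed and downward, $x\notin A$ and $a'\in A$, then $a'\in P_A(x)$ if and only if some $l$ satisfies
$$\varphi(a,l)\le0\le\varphi(y,l)\qquad(a\in A,\ y\in B(x,\|x-a'\|)).\tag{1.1}$$
They also showed [8, Theorem 4] that the distance to an intersection of closed downward sets is the supremum of the distances to these sets. Mohebi and Rubinov carried the approximation theory to Banach lattices with a strong unit [9], and to arbitrary closed sets in a class of ordered spaces [10]. In these extensions the norm is still generated by an order unit, so the Euclidean norm, for instance, is excluded.

We shall see that (1.1) is a valid criterion for all $A$ and $x$ only if the unit ball has a greatest element. For a general norm we therefore consider the inequalities
$$\max_{j\le k}\varphi(a,l^j)\le0\le\max_{j\le k}\varphi(y,l^j)\qquad(a\in A,\ y\in B(x,R)).\tag{1.2}$$
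The least $k$ for which such $l^1,\dots,l^k$ exist will be called the *separation number* $N(A,x,R)$; it is $+\infty$ if there is no such $k$. We shall characterize best approximations in any norm by means of (1.2). Our main result is that, for every norm, every non-empty closed downward set $A$ and every $x\notin A$, with $r=d_A(x)$,
$$\lim_{R\uparrow r}\,(r-R)^{n-1}N(A,x,R)=\theta_{n-1}\,(n-1)!\int_{P_A(x)}\frac{\nu_1\cdots\nu_n}{\|\nu\|_*^{\,n-1}}\,d\sigma.\tag{1.3}$$
Here $\sigma$ is the surface measure on the boundary of $A$, $\nu$ is the outer Euclidean unit normal, $\|\cdot\|_*$ is the dual norm, and $\theta_{n-1}$ is the translative covering density of an $(n-1)$-dimensional simplex. No smoothness is assumed. If the nearest point is unique, the limit is zero. For smooth data with strictly positive normals at the nearest points, we shall obtain an asymptotic equivalent which covers this case too.

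We shall also give bounds valid for all radii. For the $\ell_p$-norm, $1\le p<\infty$, and $0<\tau<1$, the largest possible value of $N(A,x,\tau d_A(x))$ is $(1-\tau^p)^{1-n}$, up to factors polylogarithmic in this quantity. Up to a factor polynomial in $n$, no $p$-convex absolute norm requires more.

These questions reduce to covering problems, relatives of which have been studied before. Compton et al. [3, Theorem 3] proved that a compact convex subset of $\mathbb R^n_+$ is dominated, up to an absolute factor, by $2^{O(n)}$ of its points, and they also treat factors close to $1$. Our Theorem 5 identifies the optimal exponential base for each factor. Its upper bounds rest on the averaging argument of Rogers and Zong [13]. For the $\ell_1$-norm, a theorem of Ambrus [1] on negative homothets of a simplex gives the lower bound $(n-1)\tau/(1-\tau)$, whereas ours is exponential in $n$. Related lower bounds occur in robust optimization [4], and the optimal base in the analogous problem for subsets of a finite set is known (see [5]).

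Wegel et al. [14] study covering numbers of Pareto fronts and reduce the case of a flat front to coverings by a simplex. The same local picture accounts for the form of the constant in (1.3), and we do not claim it as new. Our problem involves two surfaces with a variable gap, and in (1.3) neither the surfaces nor their contact set need be smooth. Localization to a covering density is a classical method in approximation by polytopes [6]. Integrals like that of Theorem 4 describe, up to constant factors, the cost of certified Lipschitz optimization [2].

Section 2 collects notation and facts about coverings. Section 3 contains the characterization of best approximations and the linear regularity result. Formula (1.3) is proved in Section 4, and the smooth case is treated in Section 5. Section 6 is devoted to absolute norms.

## 2. Preliminaries

Unless otherwise stated, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^I$, with unit ball $B$. Our notation is as follows:

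- $\mathbf 1=(1,\dots,1)$, and $y\gg y'$ means that $y_i>y'_i$ for all $i$;
- $\langle\cdot,\cdot\rangle$ is the usual scalar product, and $\|w\|_*=\max_{y\in B}\langle w,y\rangle$;
- $\Delta=\{w\ge0:\sum_iw_i=1\}$ and $H=\{z:\sum_iz_i=0\}$;
- $\pi$ is the orthogonal projection onto $H$, and lengths in $H$ and $\Delta$ are Euclidean;
- $\operatorname{vol}$ is Lebesgue measure in the space under consideration, and $d_\emptyset=+\infty$.

A point $y$ is interior to a downward set $A$ if and only if $y\ll a$ for some $a\in A$. Hence (1.2) is equivalent to
$$-l^j\notin\operatorname{int}A\quad(j\le k),\qquad B(x,R)\subseteq\bigcup_{j\le k}(-l^j+\mathbb R^I_+).\tag{2.1}$$

Let $C$ be a convex body in a $d$-dimensional Euclidean space, and let $\operatorname{cov}(F,C)$ be the least number of translates of $C$ covering $F$. The translative covering density $\theta(C)$ is an affine invariant, and for each cube $Q$ we have (see [12])
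$$\lim_{t\downarrow0}t^d\operatorname{cov}(Q,tC)=\theta(C)\frac{\operatorname{vol}Q}{\operatorname{vol}C}\le\operatorname{cov}(Q,C).\tag{2.2}$$
The inequality follows by repeating a covering of $Q$ periodically. By Rogers' theorem [11], $\theta(C)\le c\,d\ln(d+1)$ with an absolute constant $c$. We write $\theta_d$ for the density of a $d$-simplex. One has $\theta_1=1$ and, by [7], $\theta_2=3/2$. To our knowledge, no other value is known.

LEMMA 1 (cf. [13]). *For every compact set $F$ we have $\operatorname{cov}(F,C)\le\theta(C)\operatorname{vol}(F-C)/\operatorname{vol}C$.*

*Proof.* Repeat an optimal covering of a cube $Q$ periodically, and shift it by a uniformly distributed vector of $Q$. The expected number of translates meeting $F$ is $\operatorname{cov}(Q,C)\operatorname{vol}(F-C)/\operatorname{vol}Q$. Now let $Q$ grow and use (2.2). □

## 3. Characterization of best approximations and linear regularity

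The following closed downward set will turn out to be extremal:
$$A_*=\mathbb R^I\setminus\operatorname{int}(B+\mathbb R^I_+)=\bigcap_{u\in B}\{y:\varphi(y,u)\le0\}.\tag{3.1}$$
It misses $\operatorname{int}B$ and contains the minimizers of $\sum_iy_i$ over $B$. Thus $d_{A_*}(0)=1$.

THEOREM 1. *For $0<\tau\le1$ and an integer $k\ge1$, the following statements are equivalent:*

1°. *$N(A,x,\tau d_A(x))\le k$ for each non-empty closed downward set $A$ and each $x\notin A$.*

2°. *$N(A_*,0,\tau)\le k$.*

3°. *There exist $u^1,\dots,u^k\in B$ such that each $y\in\tau B$ satisfies $y\le u^j$ for some $j$.*

4°. *For each non-empty family $(A_t)_{t\in T}$ of closed downward sets, with intersection $A$,*
$$\tau\,d_A(x)\le\sup_{t_1,\dots,t_k\in T}d_{A_{t_1}\cap\dots\cap A_{t_k}}(x)\qquad(x\in\mathbb R^I).\tag{3.2}$$

*Proof.* Statement 2° is a special case of 1°.

2° ⇒ 3°. By (2.1), $-l^j\in B+\mathbb R^I_+$, so $l^j\le u^j$ for some $u^j\in B$. If $y\in\tau B$, then $-y\ge-l^j$ for some $j$, whence $y\le u^j$.

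3° ⇒ 1°. By 3°, for all $x$ and all $s>0$,
$$B(x,\tau s)\subseteq\bigcup_{j\le k}(x-su^j+\mathbb R^I_+).\tag{3.3}$$
For $s=d_A(x)$, the ball $B(x,s)$ misses $\operatorname{int}A$. Hence the vectors $l^j=su^j-x$ satisfy (2.1).

3° ⇒ 4°. Let $0<s<d_A(x)$. For each $j$, choose $t_j$ with $x-su^j\notin A_{t_j}$. Since these sets are downward, (3.3) shows that their intersection misses $B(x,\tau s)$. Let $s\uparrow d_A(x)$.

4° ⇒ 3°. Apply (3.2) to the family in (3.1), with $x=0$. For each $\tau'\in(0,\tau)$ we obtain $k$ points of $B$ such that each $y\in\tau'B$ is dominated by one of them. Since $B^k$ is compact, we can pass to the limit along a sequence $\tau'\uparrow\tau$. □

DEFINITION 1. We denote by $N(\tau)$ the least $k$ for which these statements hold, and put $N(\tau)=+\infty$ if there is none.

PROPOSITION 1. (a) *If $0<\tau<1$, then $N(\tau)<+\infty$.*

(b) *If $B$ has a greatest element, then $N(1)=1$. Otherwise $N(1)=+\infty$.*

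*Proof.* (a) The open sets $\{y:y\ll u\}$, $u\in B$, cover the compact set $\tau B$.

(b) The first assertion follows from 3°. Assume that $N(1)<+\infty$. By 3°, $B$ has finitely many maximal elements. For $w\gg0$, the maximizers of $\langle w,\cdot\rangle$ over $B$ form a convex set of maximal elements, hence a single point $u(w)$. The mapping $u(\cdot)$ is continuous on a connected set and has finitely many values, so it is a constant $u$. Thus $\langle w,u-y\rangle\ge0$ for all $w\gg0$ and $y\in B$, that is, $u$ is the greatest element of $B$. □

THEOREM 2. *Let $A$ be a closed downward set, $x\notin A$, $a'\in A$ and $r'=\|x-a'\|$. Then $a'\in P_A(x)$ if and only if, for each $\tau\in(0,1)$, there exist $k=N(\tau)$ vectors satisfying (1.2) with $R=\tau r'$. For no $\tau$ can $N(\tau)$ be replaced by a smaller number independent of $A$ and $x$. If $B$ has a greatest element, the single value $\tau=1$, with $k=1$, may be used instead.*

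*Proof. Necessity,* and the optimality of $N(\tau)$, follow from Theorem 1 and Proposition 1.

*Sufficiency.* It is enough to show that (1.2) implies $d_A(x)\ge R$. Suppose that $a\in A$ and $\|x-a\|<R$. For small $t>0$, the point $y=a-t\mathbf 1$ lies in $B(x,R)$, and $\max_j\varphi(y,l^j)\le-t$. This contradicts (1.2). □

For the max-norm and $\tau=k=1$, we recover the criterion (1.1) and, from (3.2), Theorem 4 of [8].

## 4. The separation number of an arbitrary downward set

In this section and the next one, $A$ is a non-empty closed downward set, $x\notin A$, $r=d_A(x)$, and $\varepsilon=r-R$. For $z\in H$ and $R>0$, put
$$g(z)=\max\{t:z+t\mathbf 1\in A\},\qquad f_R(z)=\min\{t:z+t\mathbf 1\in B(x,R)+\mathbb R^I_+\}.$$
Thus $-g$ is the restriction to $H$ of the plus-Minkowski gauge of [8]. Put also
$$Y(z)=z+g(z)\mathbf 1,\qquad M(v)=\max_iv_i\quad(v\in H).$$
On $H$, the function $M$ is comparable with the Euclidean norm. Since $A$ is downward,
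$$g(z)\le g(z')+M(z'-z)\qquad(z,z'\in H).\tag{4.1}$$
Hence $\operatorname{bd}A=Y(H)$ is a Lipschitz graph, and it has an outer unit normal $\nu\ge0$ almost everywhere.

DEFINITION 2. We define a measure on $\operatorname{bd}A$ by
$$d\mu_A=(n-1)!\,\frac{\nu_1\cdots\nu_n}{\|\nu\|_*^{\,n-1}}\,d\sigma.$$

Where $g$ is differentiable, let $w_A(z)\in\Delta$ be the multiple of $\nu(Y(z))$ with coordinate sum $1$. Then $\nabla g=-\pi w_A$ and $d\sigma=\sqrt n\,\|w_A\|_2\,dz$. Hence, for Borel sets $F\subseteq H$,
$$\mu_A(Y(F))=\int_F\omega(w_A(z))\,dz,\qquad\text{where }\ \omega(w)=\sqrt n\,(n-1)!\,\frac{w_1\cdots w_n}{\|w\|_*^{\,n-1}}.\tag{4.2}$$

Describing $B(x,R)+\mathbb R^I_+$ by its supporting half-spaces, we get
$$f_R(z)=\max_{w\in\Delta}\big(\langle w,x-z\rangle-R\|w\|_*\big).\tag{4.3}$$
Let $W(z,R)$ be the set of maximizers. The mapping $W$ has a closed graph. For $w\in W(z,R)$ and $w'\in W(z',R')$,
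$$\langle w,z-z'\rangle+(R-R')\|w\|_*\le f_{R'}(z')-f_R(z)\le\langle w',z-z'\rangle+(R-R')\|w'\|_*.\tag{4.4}$$
It follows that $f_r$ is differentiable at $z$ if and only if $W(z,r)$ is a singleton $\{w\}$. In that case $f$ is jointly differentiable at $(z,r)$, with gradient $(-\pi w,-\|w\|_*)$.

We have $f_r\ge g$, since $B(x,r)$ misses $\operatorname{int}A$. Put
$$E=\{z\in H:f_r(z)=g(z)\},\qquad D=\pi B(x,r).$$

DEFINITION 3. Let $0<R<r$. We say that $z'\in H$ *serves* $z\in H$ if $z'-z$ belongs to
$$Z_R(z)=\{v\in H:g(z+v)+M(v)\le f_R(z)\}.$$

LEMMA 2. *Let $0<R<r$.*

(a) *$N(A,x,R)$ is the least number of points needed to serve all points of $H$. It is also the least number needed to serve all points of $D$.*

(b) *Each set $Z_R(z)$ is star-shaped with respect to $0$.*

(c) *A compact set disjoint from $E$ can be served by a finite set independent of $R$.*

*Proof.* (a) Moving $-l^j$ in the direction $-\mathbf 1$ until it reaches $\operatorname{bd}A$ preserves (2.1). So we may take $-l^j=Y(z^j)$. The point $z^j$ serves $z$ exactly when $Y(z^j)\le z+f_R(z)\mathbf 1$. Hence (2.1) implies that all of $H$ is served. Conversely, if $D$ is served, then (2.1) holds, because $y\ge\pi y+f_R(\pi y)\mathbf 1$ for $y\in B(x,R)$.

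(b) By (4.1), $g(z+sv)+M(sv)\le g(z+v)+M(v)$ for $0\le s\le1$.

(c) On such a set, $f_R-g\ge f_r-g\ge c$ for some $c>0$. Since $g$ and $M$ are Lipschitz, any sufficiently fine net serves it. □

LEMMA 3. *Let $w\in\Delta$, $\eta\ge0$, and assume that $\xi=w+(\eta/n)\mathbf 1\gg0$. Then*
$$S(w,\eta)=\{v\in H:(1+\eta)M(v)-\langle w,v\rangle\le1\}$$
*is a simplex of volume $(1+\eta)/(\sqrt n\,(n-1)!\,\xi_1\cdots\xi_n)$. In particular, if $w\gg0$ and $S_w=S(w,0)$, then $\operatorname{vol}(\|w\|_*S_w)=1/\omega(w)$.*

*Proof.* The defining inequality reads $\langle\xi,M(v)\mathbf 1-v\rangle\le1$. Hence $S(w,\eta)=-\pi\{b\ge0:\langle\xi,b\rangle=1\}$. The simplex in braces has area $\|\xi\|_2/((n-1)!\,\xi_1\cdots\xi_n)$, and $\pi$ multiplies this area by $(1+\eta)/(\sqrt n\,\|\xi\|_2)$. □

THEOREM 3. *For every norm, every non-empty closed downward set $A$ and every $x\notin A$, with $r=d_A(x)$, we have*
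$$\lim_{R\uparrow r}\,(r-R)^{n-1}N(A,x,R)=\theta_{n-1}\,\mu_A(P_A(x)).$$

*Proof.* By Rademacher's theorem, both $f_r$ and $g$ are differentiable at almost every $z\in E$. At such a point $f_r-g$ has a minimum, so $W(z,r)=\{w_A(z)\}$. Let $E'$ be the set of those such points at which $w_A(z)\gg0$.

For $z\in E'$, write $Y(z)=y+b$ with $y\in B(x,r)$ and $b\ge0$. By (4.3), $\langle w_A(z),Y(z)\rangle$ is the minimum of $\langle w_A(z),\cdot\rangle$ over $B(x,r)$, which forces $b=0$. Thus $E'\subseteq\pi P_A(x)\subseteq E\cap D$. Since $\omega(w_A)=0$ almost everywhere on $E\setminus E'$, we obtain
$$\mu_A(P_A(x))=\int_{E'}\omega(w_A)\,dz=\int_{E\cap D}\omega(w_A)\,dz.\tag{4.5}$$

*Upper estimate.* Divide $H$ into closed dyadic cubes of side $\delta\le1$. By Lemma 2(c), the cubes which meet $D$ but not $E$ can be served by a number of points independent of $R$.

Let $Q$ meet both $D$ and $E$, and let $3Q$ be the concentric cube of triple side. Choose $w^Q\in W(z_Q,r)$, where $z_Q$ is the centre of $Q$, and put
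$$\eta_Q=\delta+c\sup\{\|w-w^Q\|_2:w\in W(z,r),\ z\in3Q\}.$$
Here $c$ depends only on $n$ and the norm, and is so large that all these $w$ satisfy
$$\langle w^Q-w,v\rangle\le\eta_QM(v)\quad(v\in H),\qquad\|w^Q\|_*\le(1+\eta_Q)\|w\|_*.$$
Put $C_Q=(1+\eta_Q)^{-1}\|w^Q\|_*\,S(w^Q,\eta_Q)$.

Let $z\in Q$ and $v\in\varepsilon C_Q$, with $\varepsilon$ so small that $Q+\varepsilon C_Q\subseteq3Q$. For $w\in W(z+v,r)$ we have $M(v)-\langle w,v\rangle\le\varepsilon\|w\|_*$. Hence, by (4.4),
$$f_R(z)\ge f_r(z+v)+\langle w,v\rangle+\varepsilon\|w\|_*\ge g(z+v)+M(v).$$
So $\varepsilon C_Q\subseteq Z_R(z)$, and $Q$ can be served by $\operatorname{cov}(Q,-\varepsilon C_Q)$ points. By (2.2),
$$\limsup_{R\uparrow r}\varepsilon^{n-1}N(A,x,R)\le\theta_{n-1}\sum_Q\frac{\operatorname{vol}Q}{\operatorname{vol}C_Q}.$$

The sum is the integral of the step function equal to $1/\operatorname{vol}C_Q$ on each of these cubes. By Lemma 3, these step functions are bounded uniformly in $\delta$, and their supports lie in a fixed bounded set. As $\delta\to0$, they tend to $0$ outside $E\cap D$. At almost every $z\in E\cap D$, the closedness of the graph of $W$ gives $w^Q\to w_A(z)$ and $\eta_Q\to0$ for the cubes containing $z$, so they tend to $\omega(w_A(z))$. Dominated convergence and (4.5) give the upper estimate.

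*Lower estimate.* Let $Q_0$ be a unit cube in $H$ centred at $0$, and let $K\ge1$. Put
$$E_K=\{z\in E':2\|w_A(z)\|_*S_{w_A(z)}\subseteq\sqrt K\,Q_0\}.$$
Fix $z_0\in E_K$, and put $w=w_A(z_0)$ and $C=(1+1/K)\|w\|_*S_w$. By the differentiability of $g$ at $z_0$ and of $f$ at $(z_0,r)$,
$$g(z+v)+M(v)-f_R(z)=M(v)-\langle w,v\rangle-\varepsilon\|w\|_*+o(\varepsilon),$$
uniformly for $z\in z_0+\varepsilon KQ_0$ and $v\in\varepsilon C$. For small $\varepsilon$, this is positive when $v$ is on the boundary of $\varepsilon C$. By Lemma 2(b), $Z_R(z)\subseteq\varepsilon C$ for all these $z$.

For each $R$, choose $N(A,x,R)$ points serving $H$, and let $F_R(z_0)$ be the number of them in $z_0+\varepsilon(K+\sqrt K)Q_0$. For small $\varepsilon$, this cube contains every point $z'$ which serves a point of $z_0+\varepsilon KQ_0$. The corresponding sets $z'-\varepsilon C$ cover $z_0+\varepsilon KQ_0$. So, by (2.2) and Lemma 3,
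$$\liminf_{R\uparrow r}F_R(z_0)\ge\operatorname{cov}(KQ_0,-C)\ge\theta_{n-1}\Big(\frac K{1+1/K}\Big)^{n-1}\omega(w_A(z_0)).$$
On the other hand, $\int_HF_R=(\varepsilon(K+\sqrt K))^{n-1}N(A,x,R)$. Fatou's lemma yields
$$\liminf_{R\uparrow r}\varepsilon^{n-1}N(A,x,R)\ge\frac{\theta_{n-1}}{\big((1+K^{-1})(1+K^{-1/2})\big)^{n-1}}\int_{E_K}\omega(w_A)\,dz.$$
As $K\to\infty$, the sets $E_K$ increase to $E'$, and (4.5) completes the proof. □

A norm is called *absolute* if $\|y\|$ depends only on the numbers $|y_i|$. Such a norm is increasing on $\mathbb R^I_+$.

COROLLARY 1. *For every norm,*
$$\lim_{\tau\uparrow1}(1-\tau)^{n-1}N(\tau)=\theta_{n-1}\Omega,\qquad\text{where }\ \Omega=n!\int_B\prod_{i\in I}\big(\partial_i\|y\|\big)^+dy.$$
*For an absolute norm we have $\Omega\le1$, with equality if and only if it is a weighted $\ell_1$-norm.*

*Proof.* Apply Theorem 3 to $A_*$ and $x=0$. Let $y\in\operatorname{bd}B$ have a unique outer unit normal $\nu$. Then $-y\in P_{A_*}(0)$ if and only if $\nu\ge0$, and in that case $\nu$ is the outer normal of $A_*$ at $-y$. Moreover, $\nabla\|y\|=\nu/\|\nu\|_*$ and $\langle\nu,y\rangle=\|\nu\|_*$. Hence
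$$\mu_{A_*}(P_{A_*}(0))=(n-1)!\int_{\operatorname{bd}B}\prod_i(\partial_i\|y\|)^+\,\langle\nu,y\rangle\,d\sigma=\Omega,$$
the last equality following by integration along rays.

For an absolute norm, the integrand defining $\Omega$ vanishes almost everywhere outside $B_+=B\cap\mathbb R^I_+$. If $\xi=\nabla\|y\|\gg0$, then $B_+\subseteq\{b\ge0:\langle\xi,b\rangle\le1\}$, so $n!\,\xi_1\cdots\xi_n\le1/\operatorname{vol}B_+$. Thus $\Omega\le1$, and equality holds exactly when $B_+$ is such a simplex. □

## 5. The separation number in the smooth case

If $\mu_A(P_A(x))=0$, Theorem 3 gives only $N(A,x,R)=o(\varepsilon^{1-n})$. For smooth data we can say more. The sign $\sim$ means that the ratio of the two sides tends to $1$.

THEOREM 4. *Assume that $\operatorname{bd}A$ is a $C^1$ hypersurface near $P_A(x)$. Assume also that, for each $a'\in P_A(x)$, we have $\nu(a')\gg0$ and the norm is differentiable at $x-a'$. Then, for any bounded open set $U\supseteq P_A(x)$,*
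$$N(A,x,R)\sim\theta_{n-1}\int_{U\cap\operatorname{bd}A}\frac{d\mu_A(a)}{(\|x-a\|-R)^{n-1}}\qquad(R\uparrow r).\tag{5.1}$$

*Proof.* Let $z\in E$, and write $Y(z)=y+b$ with $y\in B(x,r)$ and $b\ge0$. The segment $[y,y+b]$ lies in $A$. Hence $y\in P_A(x)$ and $\langle\nu(y),b\rangle\le0$, so $b=0$. Thus $E=\pi P_A(x)$, and $E$ is compact.

If $z\in E$ and $w\in W(z,r)$, then $\langle w,x-Y(z)\rangle=r\|w\|_*$, so $w/\|w\|_*$ is the gradient of the norm at $x-Y(z)$. Therefore $W(z,r)$ is a singleton. Since $f_r-g$ has a minimum at $z$, it equals $\{w_A(z)\}$.

Put $R_z=\|x-Y(z)\|$. For $z$ near $E$, the subgradients of the norm at $x-Y(z)$ are strictly positive. Normalizing one of them and inserting it in (4.3), we get $f_{R_z}(z)\ge g(z)$. The reverse inequality holds because $Y(z)\in B(x,R_z)$. So
$$f_{R_z}(z)=g(z)\qquad(z\text{ near }E).\tag{5.2}$$

Denote the integral in (5.1) by $J(R)$. For $z_0\in E$ we have $R_z-R\le\varepsilon+c\|z-z_0\|_2$ with a constant $c$, and $\omega(w_A)$ is bounded away from zero near $z_0$. Since $\dim H=n-1$, it follows that $J(R)\to+\infty$.

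Fix a large number $K$. The constants in the $O$-terms below do not depend on $K$ or $R$. Let $E_\delta$ be the closed $\delta$-neighbourhood of $E$ in $H$. By compactness and the closedness of the graph of $W$, we can choose $\delta>0$ such that $Y(E_{2\delta})\subseteq U$ and the following hold on $E_{2\delta}$, for all $R<r$ close enough to $r$:

(i) Equality (5.2) holds, and $w_A$ takes its values in a compact set of strictly positive vectors which does not depend on $K$.

(ii) All elements of $W(z,R)\cup W(z,R_z)$ are within $K^{-2}$ of $w_A(z)$.

(iii) $\|w_A(z)-w_A(z')\|_2\le K^{-1}$ whenever $\|z-z'\|_2\le\delta$.

Put $h=f_R-g$, and note that $h\ge\varepsilon\min_{w\in\Delta}\|w\|_*>0$ on $H$. By (4.4), (5.2) and (ii),
$$h(z)=(1+O(K^{-2}))\,\|w_A(z)\|_*\,(R_z-R)\qquad(z\in E_{2\delta}).\tag{5.3}$$
Also by (4.4) and (ii), $h$ has Lipschitz constant at most $K^{-2}$ along segments in $E_{2\delta}$. In particular, $h\le2\delta K^{-2}$ on $E_\delta$ when $R$ is close to $r$.

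For a closed dyadic cube $Q$, let $s_Q$ be its side and $h_Q=\min_Qh$. Call $Q$ admissible if $s_Q\le Kh_Q$. Let $\mathcal Q$ be the family of the maximal admissible cubes which meet $E_\delta$. It is finite, it covers $E_\delta$, and its members have disjoint interiors.

Let $Q\in\mathcal Q$. Then $s_Q\le2\delta/K$, so $3Q$ has diameter at most $\delta$ and lies in $E_{2\delta}$. On $3Q$ we have $h=(1+O(1/K))h_Q$. The dyadic parent of $Q$ lies in $3Q$ and is not admissible, so $s_Q\ge Kh_Q/3$.

Let $w$ be the value of $w_A$ at the centre of $Q$, and put $S_Q=h_QS_w$. This simplex has diameter $O(s_Q/K)$. For $z\in Q$ and $v\in2S_Q$, (iii) gives
$$g(z+v)+M(v)-f_R(z)=M(v)-\langle w,v\rangle-h_Q+O(h_Q/K).$$
Together with Lemma 2(b), this shows that
$$(1-O(1/K))S_Q\subseteq Z_R(z)\subseteq(1+O(1/K))S_Q\qquad(z\in Q).\tag{5.4}$$

The convergence in (2.2) is uniform over the simplices $-S_w$ allowed by (i), as one sees by comparing them with finitely many of them. So there are numbers $\beta_K\to0$ with the following two properties. First, by the left inclusion in (5.4), $Q$ can be served by at most $(\theta_{n-1}+\beta_K)\operatorname{vol}Q/\operatorname{vol}S_Q$ points. Second, by the right inclusion, every point serving a point of the concentric cube of side $(1-K^{-1/2})s_Q$ lies in $\operatorname{int}Q$, and at least $(\theta_{n-1}-\beta_K)\operatorname{vol}Q/\operatorname{vol}S_Q$ points are needed to serve that cube.

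By Lemma 3 and (5.3),
$$\frac{\operatorname{vol}Q}{\operatorname{vol}S_Q}=(1+O(1/K))\int_Q\frac{\omega(w_A(z))}{(R_z-R)^{n-1}}\,dz.$$
We now sum over $\mathcal Q$. By Lemma 2(c), $D\setminus E_\delta$ can be served by a number of points independent of $R$. The part of $J(R)$ coming from outside $Y(E_\delta)$ is also bounded as $R\uparrow r$. Since $J(R)\to+\infty$, all limit points of $N(A,x,R)/J(R)$ lie within $\beta_K+O(1/K)$ of $\theta_{n-1}$. It remains to let $K\to\infty$. □

COROLLARY 2. *Let the norm be Euclidean, let $P_A(x)=\{a'\}$, and assume that $\nu=(x-a')/r\gg0$. Assume that $\operatorname{bd}A$ is of class $C^2$ near $a'$, and that its principal curvatures $\kappa_j$ at $a'$, signed so as to be non-negative for convex $A$, satisfy $\kappa_j>-1/r$. Then, as $R\uparrow r$,*
$$N(A,x,R)\sim2\theta_{n-1}\,\Gamma\Big(\frac{n+1}2\Big)\frac{\nu_1\cdots\nu_n}{\prod_{j=1}^{n-1}(\kappa_j+1/r)^{1/2}}\Big(\frac{2\pi}{r-R}\Big)^{(n-1)/2}.$$

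*Proof.* In principal coordinates $t$ on the tangent hyperplane, the points $a\in\operatorname{bd}A$ satisfy
$$\|x-a\|=r+\tfrac12\sum_j(\kappa_j+1/r)t_j^2+o(\|t\|_2^2).$$
Take $U$ small in (5.1) and substitute $t_j=(2\varepsilon/(\kappa_j+1/r))^{1/2}s_j$. The result follows from dominated convergence and the identity $\int_{\mathbb R^d}(1+\|s\|_2^2)^{-d}ds=\pi^{d/2}\Gamma(d/2)/\Gamma(d)$, with $d=n-1$. □

## 6. Absolute norms: bounds for all radii and dimensions

Let $1\le p<\infty$. An absolute norm is *$p$-convex* if $y\mapsto\|(|y_i|^{1/p})_{i\in I}\|^p$ is again a norm. Every absolute norm is $1$-convex, and the $\ell_p$-norm is $p$-convex. In this section $c$ denotes absolute constants.

THEOREM 5. *Let $1\le p<\infty$ and $0<\tau<1$. Put $\Lambda=(1-\tau^p)^{1-n}$ and $L=1+\ln\Lambda$.*

(a) *For every $p$-convex absolute norm, $N(\tau)\le c\,n^2\ln(n+1)\,\Lambda$.*

(b) *For the $\ell_p$-norm,*
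$$\frac\Lambda{5\sqrt L}\le N(\tau)\le\min\{\theta_{n-1},\,cL^2\ln(2L)\}\,\Lambda.\tag{6.1}$$

*Proof.* For an absolute norm, it is enough to consider $y\ge0$ and $u^j\ge0$ in statement 3° of Theorem 1. The mapping $y\mapsto(y_i^p)_{i\in I}$ is an order automorphism of $\mathbb R^I_+$. It reduces both parts to the case $p=1$, with $s=\tau^p$ in place of $\tau$.

(a) It suffices to dominate the points of $F=\{y\ge0:\|y\|=s\}$. We have
$$F+(1-s)B_+\subseteq\{y\ge0:s\le\|y\|\le1\},$$
and the latter set has volume $(1-s^n)\operatorname{vol}B_+\le n(1-s)\operatorname{vol}B_+$. By Lemma 1, $F$ is covered by at most $n\,\theta(B_+)\Lambda$ sets $u-(1-s)B_+$, each meeting $F$. Each such $u$ lies in $B$ and dominates its set. Rogers' bound completes the proof.

(b) *Lower estimate.* Let $u^1,\dots,u^k\ge0$ have coordinate sums at most $1$, and suppose that the boxes $[0,u^j]$ cover $G=\{y\ge0:\sum_iy_i\le s\}$. Fix an integer $m\ge0$. For a multi-index $\alpha$ with $|\alpha|=m$, let $\lambda_\alpha$ be the product measure on $\mathbb R^I_+$ whose $i$-th factor is $\alpha_it^{\alpha_i-1}dt$ if $\alpha_i>0$, and the unit mass at $0$ if $\alpha_i=0$. Then $\lambda_\alpha([0,u])=u^\alpha$, and Dirichlet's integral gives $\lambda_\alpha(G)=s^m\alpha!/m!$.

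Put $\lambda=\sum_{|\alpha|=m}(m!/\alpha!)\lambda_\alpha$. By the multinomial theorem, $\lambda([0,u^j])=(\sum_iu^j_i)^m\le1$. Hence
$$k\ge\lambda(G)=\binom{n+m-1}m s^m\qquad(m=0,1,\dots).\tag{6.2}$$

The numbers $\binom{n+m-1}ms^m(1-s)^n$ form a negative binomial distribution, with variance $V=ns/(1-s)^2$. Let $P$ be the largest of them. Adding an independent variable uniform on $[0,1]$ produces a density bounded by $P$, and such a density has variance at least $1/(12P^2)$. Thus $P\ge(1+12V)^{-1/2}$, and (6.2) gives
$$k\ge\frac{\Lambda}{\sqrt{(1-s)^2+12ns}}\ge\frac\Lambda{5\sqrt L},$$
because $ns\le2(n-1)s\le2\ln\Lambda$.

*Upper estimate.* Write $N_n(s)$ for $N(s)$ in the $n$-dimensional $\ell_1$-norm. Cover $s\Delta$, within its hyperplane, by sets $u-(1-s)\Delta$ which meet it. Since $s\Delta+(1-s)\Delta=\Delta$, these $u$ lie in $\Delta$, and Lemma 1 gives
$$N_n(s)\le\theta_{n-1}(1-s)^{1-n}.\tag{6.3}$$
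It remains to prove the bound with $cL^2\ln(2L)$. If $2Ls>1$, then $n-1\le L/s<2L^2$, and it follows from (6.3) and Rogers' bound.

If $2Ls\le1$, put $b=\lfloor1/(2Ls)\rfloor$ and split $I$ into $q=\lceil n/b\rceil$ blocks of at most $b$ indices. We claim that $N_n(s)\le N_q(bs)$. Indeed, for $y\in G$, the vector of block sums multiplied by $b$ has $\ell_1$-norm at most $bs$. If it is dominated by $v\ge0$ with $\|v\|_1\le1$, then $y$ is dominated by the vector equal to $v_j/b$ on the $j$-th block. The latter has $\ell_1$-norm at most $1$, which proves the claim.

If $q=1$, then $N_q(bs)=1$. Otherwise we use $(q-1)b\le n-1$ and $1/(4L)\le bs\le1/(2L)$. These give $q-1\le4L^2$ and
$$-(q-1)\ln(1-bs)\le(n-1)s(1+bs)\le\ln\Lambda+\tfrac12.$$
By (6.3) in dimension $q$, we conclude that $N_n(s)\le\sqrt e\,\theta_{q-1}\Lambda\le cL^2\ln(2L)\,\Lambda$. □

COROLLARY 3. *For the $\ell_p$-norm, $1\le p<\infty$, let $\tau_k$ be the largest constant for which (3.2) holds for all non-empty families of closed downward sets. Then*
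$$\tau_k\sim\big(1-k^{-1/(n-1)}\big)^{1/p}\qquad(k\to\infty),$$
*uniformly in $n\ge2$ and $p$.*

*Proof.* By Theorem 1 and Proposition 1, $0<\tau_k<1$, and $N(\tau_k)\le k<N(\tau)$ for $\tau_k<\tau<1$. Apply the lower bound in (6.1) at $\tau_k$, and the upper bound as $\tau\downarrow\tau_k$. This gives
$$-(n-1)\ln(1-\tau_k^p)=\ln k+O(\ln\ln3k),$$
with an absolute constant. The function $t\mapsto1-e^{-t}$ is concave, increasing and zero at $0$. Hence multiplying its argument by $1+o(1)$ multiplies its value by $1+o(1)$, uniformly in $t>0$. □

REMARK 1. For the $\ell_p$-norm and fixed $n$, Corollary 1 and the reduction to $p=1$ show that $N(\tau)/\Lambda\to\theta_{n-1}$ as $\tau\uparrow1$. So the factor $\theta_{n-1}$ in (6.1) cannot be replaced by a smaller constant. For example, in three-dimensional Euclidean space $N(\tau)\sim\frac38(1-\tau)^{-2}$. We have not determined the optimal powers of $L$ in (6.1).
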